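# Scheduling Many Priority Queues with One-Dimensional Value Functions: Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we ask how well $N$ priority queues can be scheduled over a time-varying channel using only $N$ one-dimensional value functions. Fu and van der Schaar proposed such a decomposition and stated that it is optimal. We first show that it can earn a vanishing fraction of the optimum. We then propose a different rule. For each $k$, the $k$ most important classes are merged into one queue, which requests the rate that would be optimal if all its data had the weight of class $k$. The largest request is served. With an unlimited buffer, this rule earns at least $1/2$ of the optimal utility net of energy cost. Under an energy budget, it earns $e/(e+1)\approx0.731$ of the optimal utility. These guarantees hold for any number of classes, weights, convex energy functions, discount factor, and Markov channel and traffic. Both constants are sharp, and we determine the rule's exact worst-case trade-off between utility and extra energy.

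## I. INTRODUCTION

A transmitter on a fading channel saves energy by holding data until the channel improves. When the data has several priorities, the right amount to transmit depends on the backlog of every class. The state space therefore grows exponentially with the number of classes.

Scheduling a single queue is well understood. In [2], the trade-off between delay and energy is characterized. In [1][3][4], the post-decision state-value function is learned online. This function has one backlog variable, so it is cheap to store and update.

Prioritized traffic is considered in [1]. Theorem 7 there states that the optimal policy can be computed class by class from $N$ one-dimensional functions. A related separation principle for multimedia data is stated in [5]. However, a class that postpones its data uses up good slots that lower classes need later, and the class-by-class computation ignores this cost.

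Other treatments of multiple classes restrict the cost of service. In [6], the rate-power function is fixed and the power is constant over each busy period. In [7], a constant competitive ratio is proved for weighted delay plus energy, again with a fixed power function. In [8], a 2-competitive algorithm is given for multi-priority scheduling with overtime costs.

We note that competitive analysis compares with a scheduler that knows the future. No constant fraction of its net utility is attainable over a Markov channel, because the problem contains optimal stopping of dependent rewards [9]. We therefore compare with the optimal causal policy, as is done for stochastic matching in [10].

In this paper, we show that single-queue problems determine the optimal net utility of $N$ queues within a factor of two, and that they yield a simple policy with the same guarantee. To our knowledge, no earlier decomposition for this problem has a valid guarantee independent of $N$. Table 1 summarizes the comparison.

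Table 1. Scheduling methods for multiple priority classes

| Method | Cost of service | Guarantee |
|---|---|---|
| Dynamic $c\mu$ rule [6] | Fixed function | Near-optimal among policies fixed over busy periods |
| Competitive algorithms [7][8] | Fixed function, or overtime | Constant ratio for waiting cost plus service cost |
| Class-by-class scheme [1] | Convex, Markov-modulated | Stated to be optimal; its ratio can tend to 0 (Theorem 1) |
| Max rule (proposed), unlimited buffer | Convex, Markov-modulated | $1/2$ of net utility and $e/(e+1)$ under a budget, both sharp |

Several ingredients are borrowed. The model and the post-decision formulation follow [1]. Cumulative backlogs are the analogue of the echelon stocks of Clark and Scarf [11], and single-stage bounds for serial inventory systems appear in [12]. The lattice methods are those of Topkis [13]. Guarantees that treat utility and cost with different coefficients are familiar from submodular maximization [14].

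The paper is organized as follows. Section II gives the model. Section III introduces the one-dimensional problems and examines the scheme of [1]. Section IV presents the proposed rule and its guarantees. Section V shows that they are sharp, and Section VI concludes.

## II. FORMULATING PRIORITIZED TRANSMISSION AS CONSTRAINED MDP

There are $N$ classes with weights $w_1>\dots>w_N>0$. We set $w_{N+1}=0$ and $\Delta_k=w_k-w_{k+1}$. In slot $t\ge0$, the transmitter observes the backlogs $x_{i,t}$ and the channel state $h_t$, which lies in a finite set. It sends $y_{i,t}\in[0,x_{i,t}]$ from class $i$. The amounts $a_{i,t}\ge0$ then arrive.

*Assumption 1*: Given the history, the law of $(a_{1,t},\dots,a_{N,t},h_{t+1})$ depends only on $h_t$. The arrivals have finite means.

*Assumption 2*: The energy $c(h,y)$ needed to send a total amount $y$ is finite, non-decreasing and convex in $y$, with $c(h,0)=0$.

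Capital letters denote partial sums over classes. Thus $X_{k,t}=\sum_{i\le k}x_{i,t}$, and likewise for $Y_{k,t}$ and $A_{k,t}$. The classes share a buffer of size $B\in(0,\infty]$, which discards the least important data on overflow:

$$X_{k,t+1}=\min(X_{k,t}-Y_{k,t}+A_{k,t},\,B).\tag{1}$$

Our main results concern $B=\infty$. In [1], each class has its own finite buffer. That model agrees with ours as long as no overflow occurs.

Fix the initial state and a discount factor $\alpha\in(0,1)$, and write $\mathcal E[f_t]=E\sum_{t\ge0}\alpha^tf_t$. A policy $\sigma$ is any causal, possibly randomized, choice of transmissions. Its utility and energy are

$$U^\sigma=\mathcal E\Big[\sum_iw_iy_{i,t}\Big]=\mathcal E\Big[\sum_k\Delta_kY_{k,t}\Big],\qquad C^\sigma=\mathcal E[c(h_t,Y_{N,t})].\tag{2}$$

This is the utility used in the prioritized example and experiments of [1]. We consider only policies with $C^\sigma<\infty$. For a budget $\bar c>0$ and a Lagrangian multiplier $\lambda>0$, the optimal utility and the optimal *net utility* are

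$$U^*(\bar c)=\sup\{U^\sigma:C^\sigma\le\bar c\},\qquad J^{*,\lambda}=\sup_\sigma\,(U^\sigma-\lambda C^\sigma).\tag{3}$$

## III. ONE-DIMENSIONAL POST-DECISION STATE-VALUE FUNCTIONS

### A. Cumulative queues

For $v\ge0$, the *cumulative queue* $(k,v)$ is a single queue that has the channel and the buffer to itself. It receives the arrivals $A_{k,t}$ and earns $v$ per unit sent. Its state-value function $J_k^v$ and post-decision state-value function $V_k^v$ satisfy

$$J_k^v(x,h)=\max_{0\le y\le x}Q_k^v(x,h,y),\qquad Q_k^v(x,h,y)=vy-\lambda c(h,y)+\alpha V_k^v(x-y,h),\tag{4}$$

$$V_k^v(x,h)=E\big[J_k^v(\min(x+A_{k,t},B),h_{t+1})\mid h_t=h\big].\tag{5}$$

We define these functions for all $x\ge0$. They are the increasing limits of value iteration started from zero, they grow at most linearly, and they vanish for $v=0$.

Let $b_k^v(x,h)$ be the smallest maximizer in (4). The symbol $\partial$ denotes the right derivative in the backlog or the rate. We omit $h$ when it is fixed.

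**Lemma 1.** The following properties hold.

(i) $J_k^v$ and $V_k^v$ are concave in $x$, with slopes in $[0,v]$. Moreover,

$$\partial J_k^v(x)=\min_{0\le y\le x}\max\{v-\lambda\partial c(y),\ \alpha\,\partial V_k^v(x-y)\},\tag{6}$$

and every maximizer in (4) attains this minimum.

(ii) $\partial V_{k+1}^v\le\partial V_k^v$.

(iii) $\partial V_k^{v'}\le\partial V_k^v+(v'-v)$ for $v'\ge v$.

(iv) $\partial J_k^v/v$ is non-decreasing in $v>0$.

(v) $x-b_k^v(x)$ is non-decreasing in $x$ and non-increasing in $v$.

Proof: See Appendix A.

### B. The class-by-class scheme

When there are no arrivals, the scheme in Theorem 7 of [1], Eqs. (24) and (25), takes the following form. Let $V_i$ be the post-decision state-value function of class $i$ alone. For $i=1,\dots,N$ in turn, choose

$$y_i\in\arg\max_{0\le y\le x_i}\{w_iy-\lambda c(h,Y_{i-1}+y)+\alpha V_i(x_i-y,h)\}.\tag{7}$$

**Theorem 1.** For each $N=n^2\ge4$, there is an instance with a constant channel, no arrivals and $c(y)=2^y-1$ on which (7) earns net utility at most $48J^{*,\lambda}/\sqrt N$.

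Proof: See Appendix B.

No overflow occurs in this instance, so it also belongs to the model of [1]. The optimality statement made there is therefore incorrect.

## IV. SCHEDULING BY THE LARGEST REQUEST

### A. The max rule

The proposed policy, denoted by $\mu_\lambda$, is given in Algorithm 1.

Algorithm 1: The max rule

---

**Input**: the $N$ one-dimensional functions $V_k^{w_k}$.

**In each slot** $t$:

1. For each $k$, compute the request $b_k=b_k^{w_k}(X_{k,t},h_t)$.
2. Send the total amount $\max_kb_k$ in priority order, so that $Y_{k,t}=\min(X_{k,t},\max_jb_j)$.

---

The analysis uses the following sum of one-dimensional functions:

$$S^\lambda(X,h)=\sum_{k=1}^N\big[J_k^{w_k}(X_k,h)-J_k^{w_{k+1}}(X_k,h)\big].\tag{8}$$

We write $S^\lambda$ for its value at the initial state. The next theorem shows that the max rule earns at least this much, and it allows for inexact requests.

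**Theorem 2.** Let $B\le\infty$. Suppose that, in slot $t$, the $k$-th request lies in $[0,X_{k,t}]$ and maximizes $Q_k^{w_k}(X_{k,t},h_t,\cdot)$ within an error $\varepsilon_{k,t}$. Then the net utility of Algorithm 1 is at least $S^\lambda-\mathcal E[\sum_k\varepsilon_{k,t}]$.

Proof: See Appendix C.

In particular, value functions with uniform error $\eta$ lower the guarantee by at most $2\alpha N\eta/(1-\alpha)$. The cumulative queues are driven only by the observed arrivals and channel states. Hence, the batch update of [1] can be run for each of them separately when the statistics are unknown.

### B. Comparison with the optimal policy

The following theorem is our main result.

**Theorem 3.** Let $B=\infty$. For every policy $\sigma$ and every $r\ge1$,

$$S^\lambda\ \ge\ \frac r{1+r}\,U^\sigma-\frac{1+r\ln r}{1+r}\,\lambda C^\sigma.\tag{9}$$

Taking $r=1$ and using Theorem 2, we have, at every initial state,

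$$S^\lambda\ \le\ U^{\mu_\lambda}-\lambda C^{\mu_\lambda}\ \le\ J^{*,\lambda}\ \le\ 2S^\lambda.\tag{10}$$

Proof: See Appendix D.

The key idea is to read $S^\lambda$ in two ways. It is the sum of the gains from admitting one more class. It is also the integral over $v$ of the throughput of the queue that holds all classes of weight at least $v$.

Now consider a unit of data sent by $\sigma$. If data has a high marginal value at that moment, the unit is paid for by the first reading. If the marginal value is low, the cumulative queues also want to use the slot, and the unit is paid for by the second.

The main difficulty is that different cumulative queues are not ordered along sample paths. A queue that expects more traffic transmits earlier and may end up with less backlog. Lemma 3 in Appendix D overcomes this with an exchange argument.

Two further bounds remain valid for a finite buffer. Define

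$$\Gamma=\sum_{k=1}^N\frac{\Delta_k}{w_k}\ \le\ \min\Big\{N,\ 1+\ln\frac{w_1}{w_N}\Big\}.$$

**Theorem 4.** Let $B\le\infty$. For every policy $\sigma$,

(i) $S^\lambda\ge U^\sigma-\Gamma\lambda C^\sigma$;

(ii) $S^\lambda\ge(1-1/e)U^\sigma-\lambda C^\sigma$.

Proof: See Appendix E.

### C. Meeting an energy budget

As usual in constrained MDPs, meeting the budget may require randomization. Let $U^\mu(\bar c)$ be the supremum of the utility over policies that draw one of two multipliers at time 0, follow the corresponding max rule, and have expected energy at most $\bar c$.

**Theorem 5.** (i) If $B=\infty$, then for every $r\ge1$,

$$U^\mu\Big(\frac{1+r\ln r}{1+r}\,\bar c\Big)\ge\frac r{1+r}\,U^*(\bar c).\tag{11}$$

In particular, $r=e$ gives $U^\mu(\bar c)\ge\frac e{e+1}U^*(\bar c)$.

(ii) For every $B\le\infty$, we have $U^\mu(\Gamma\bar c)\ge U^*(\bar c)$ and $U^\mu(\bar c)\ge(1-1/e)U^*(\bar c)$.

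Proof: See Appendix F, where the two multipliers are found by bisection.

For example, $r=9$ shows that 2.08 times the energy always gives 90% of the optimal utility. For the weights $(1,0.8)$ used in [1], we have $\Gamma=1.2$. The trade-off curve of the max rule is then within 0.8 dB of the optimal curve for every channel.

The bound involving $\Gamma$ also applies to delay. Let $D^\sigma=\mathcal E[\sum_iw_i(x_{i,t}-y_{i,t})]$. When $B=\infty$, the sum $U^\sigma+(1-\alpha)D^\sigma$ does not depend on $\sigma$. Matching the optimal utility therefore matches the optimal weighted delay.

## V. WORST-CASE RESULTS

In this section, we show that the guarantees for the unlimited buffer cannot be improved.

**Theorem 6.** Let $B=\infty$.

(i) For each $r>1$, the factor $r/(1+r)$ in (11) cannot be increased. In particular, the infimum of $U^\mu(\bar c)/U^*(\bar c)$ over all instances is exactly $e/(e+1)$.

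(ii) For each weight vector with $N\ge2$, the factor $\Gamma$ in Theorem 5(ii) cannot be decreased.

(iii) The infimum of $(U^{\mu_\lambda}-\lambda C^{\mu_\lambda})/J^{*,\lambda}$ is exactly $1/2$. This remains true with two classes, no arrivals, and energy functions proportional to $2^y-1$.

Proof: See Appendix G.

One might hope to do better by combining the requests in another way. We call a scheduler *request-based* if it serves in priority order and its total rate is a fixed deterministic function of the requests, the backlogs, the weights and the current cost function $\lambda c(h,\cdot)$. The next theorem shows that the maximum is a best such function. It also shows that (10) needs the unlimited buffer.

**Theorem 7.** (i) No request-based scheduler guarantees a fraction larger than $1/2$ of $J^{*,\lambda}$, even for $N=2$ and $B=\infty$.

(ii) For each $N$, there is an instance with $B=1$ on which the max rule earns net utility at most $2J^{*,\lambda}/N$.

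Proof: See Appendix H.

## VI. CONCLUSIONS

In this paper, we showed that the class-by-class decomposition of prioritized transmission scheduling can lose almost all of the net utility. A decomposition by cumulative backlog uses the same number of one-dimensional functions. With an unlimited buffer, its worst-case ratios are exactly $1/2$ for net utility and $e/(e+1)$ under an energy budget.

For a finite shared buffer, we proved the ratio $1-1/e$ under a budget, and we do not know whether it is sharp. Our guarantees do not cover overflow in separate per-class buffers or nonlinear class utilities.

## Appendix

*Appendix A: Proof of Lemma 1*

We first prove (6) whenever $V$ is concave and Lipschitz. Put $f(y)=vy-\lambda c(y)$ and $g=\alpha V$. Then $J(x)=\max_y[f(y)+g(x-y)]$ is concave. Let $y^*$ be a maximizer, and let $m=\max\{\partial f(y^*),\partial g(x-y^*)\}$.

If $y^*>0$, optimality and concavity show that the left derivative of $f$ at $y^*$ is at least $m$. If $y^*<x$, the same holds for $g$ at $x-y^*$. Thus $m$ is a supergradient of both functions at these points, and $J(x+\epsilon)\le J(x)+m\epsilon$. Adding $\epsilon$ to the better argument shows that $\partial J(x)=m$. Finally, $\partial f(y)\ge m$ for $y<y^*$, and $\partial g(x-y)\ge m$ for $y>y^*$. This proves (6).

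From (5), we also have

$$\partial V_k^v(x,h)=E\big[\partial J_k^v(x+A_{k,t},h_{t+1})\,\mathbf 1\{x+A_{k,t}<B\}\mid h_t=h\big].$$

This formula and (6) preserve concavity, the slope bounds, and properties (ii)–(iv), for both $J$ and $V$, in each step of value iteration. For (ii), we use $A_{k+1,t}\ge A_{k,t}$ and the fact that $\partial J$ is non-negative and non-increasing. Each inequality between slopes says that a linear combination of functions is monotone, so it passes to the limit.

For (v), write (4) in terms of the retained amount $q=x-y\in[0,x]$. The objective $v(x-q)-\lambda c(x-q)+\alpha V_k^v(q)$ has increasing differences in $(q,x)$. By (iii), it has decreasing differences in $(q,v)$. Its largest maximizer is therefore monotone as claimed [13]. ∎

*Appendix B: Proof of Theorem 1*

Take $\lambda=1$, $\alpha=1-1/n$, distinct weights in $[2,3]$, and initial backlog $1/n$ in each class. Sending one unit per slot for $n$ slots gives $J^{*,1}\ge\sum_{t<n}\alpha^t\ge n/2$.

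Consider a slot in which (7) sends a total $Y>0$, and let $i$ be the last class with $y_i>0$. The first-order condition gives $c'(Y)\le w_i-\alpha\,\partial V_i(x_i-y_i)$. Here $V_i$ equals the state-value function of class $i$ alone, so (6) gives $\partial V_i(q)\ge w_i-c'(q)$. Since $x_i\le1/n$,

$$(1+Y\ln2)\ln2\ \le\ c'(Y)\ \le\ \frac3n+c'(1/n)\ \le\ \frac3n+\Big(1+\frac1n\Big)\ln2.$$

Hence $Y\le8/n$ in every slot. The utility is at most $3(8/n)/(1-\alpha)=24$. ∎

*Appendix C: Proof of Theorem 2*

Fix a slot, and let $m_k=\max_{j\le k}b_j$. Then $m_k\le Y_k\le X_k$ and $m_N=Y_N$. Define

$$G_k(y)=Q_k^{w_k}(X_k,y)-Q_k^{w_{k+1}}(X_k,y)=\Delta_ky+\alpha\big(V_k^{w_k}-V_k^{w_{k+1}}\big)(X_k-y).$$

By Lemma 1(iii), $G_k$ is non-decreasing. Define also the non-negative losses

$$\rho_k=J_k^{w_k}(X_k)-Q_k^{w_k}(X_k,m_k),\qquad\rho_k'=J_k^{w_{k+1}}(X_k)-Q_k^{w_{k+1}}(X_k,m_k).$$

We have $\rho_1\le\varepsilon_1$ and $\rho_N'=\lambda c(Y_N)$. The net utility of the slot, plus $\alpha$ times the expected next value of $S^\lambda$, equals

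$$\sum_kG_k(Y_k)-\lambda c(Y_N)\ \ge\ \sum_kG_k(m_k)-\rho_N'\ =\ S^\lambda(X,h)-\rho_1-\sum_{k<N}(\rho_{k+1}-\rho_k').\tag{12}$$

We claim that $\rho_{k+1}\le\rho_k'+\varepsilon_{k+1}$. This is clear if $m_{k+1}=b_{k+1}$. Otherwise $m_{k+1}=m_k>b_{k+1}$. With $v=w_{k+1}$, we then have

$$\begin{aligned}\rho_{k+1}-\varepsilon_{k+1}&\le Q_{k+1}^v(X_{k+1},b_{k+1})-Q_{k+1}^v(X_{k+1},m_k)\\&\le Q_k^v(X_k,b_{k+1})-Q_k^v(X_k,m_k)\ \le\ \rho_k'.\end{aligned}$$

The middle inequality holds because $\partial V_{k+1}^v(X_{k+1}-y)\le\partial V_k^v(X_k-y)$, by concavity and Lemma 1(ii).

Thus (12) is at least $S^\lambda(X,h)-\sum_k\varepsilon_k$. We multiply by $\alpha^t$, take expectations and sum over $t$. The terminal term vanishes because $S^\lambda$ grows at most linearly and $E[X_{N,t}]=O(t)$. ∎

*Appendix D: Proof of Theorem 3*

Start each cumulative queue $(k,v)$ from $X_{k,0}$. Run it under its own optimal policy $b_k^v$, on the same arrivals and channel states as $\sigma$. Denote its backlog by $\xi_t^{k,v}$ and its transmission by $z_t^{k,v}$. Put

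$$R_k(v)=J_k^v(X_{k,0},h_0),\qquad\Theta_k(v)=\mathcal E[z_t^{k,v}].$$

Queue $k=0$ is always empty, so $R_0=0$. The function $R_k$ is a supremum of affine functions of $v$. It is therefore convex, and $\Theta_k(v)$ is a subgradient. Rearranging (8) gives

$$S^\lambda=\sum_k\big[R_k(w_k)-R_{k-1}(w_k)\big]=\sum_k\int_{w_{k+1}}^{w_k}\Theta_k(v)\,dv.\tag{13}$$

From now on, $x$, $y$, $X$ and $Y$ refer to $\sigma$. Define

$$I_{j,t}=[Y_{j-1,t},Y_{j,t}),\qquad p_t(s)=\lambda\,\partial c(h_t,s),\qquad\theta_{j,t}=\frac{\partial J_j^{w_j}(\xi_t^{j,w_j},h_t)}{w_j}\in[0,1].$$

In this notation,

$$U^\sigma=\mathcal E\Big[\sum_j\int_{I_{j,t}}w_j\,ds\Big],\qquad\lambda C^\sigma=\mathcal E\Big[\sum_j\int_{I_{j,t}}p_t(s)\,ds\Big].\tag{14}$$

The next two lemmas bound the two expressions in (13).

**Lemma 2.** For every policy, $R_k(w_k)-R_{k-1}(w_k)\ge\mathcal E[w_k\theta_{k,t}\,y_{k,t}]$.

Proof: Write $J=J_k^{w_k}$, $V=V_k^{w_k}$ and $f_t(y)=w_ky-\lambda c(h_t,y)$. Let $(\xi_t,z_t)$ describe queue $(k,w_k)$, and let $(\xi_t',z_t')$ describe queue $(k-1,w_k)$. Put $d_t=\xi_t'+x_{k,t}-\xi_t$. Then $d_0=0$. Since $B=\infty$, the arrivals cancel and

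$$d_{t+1}=d_t-y_{k,t}-z_t'+z_t.$$

Let $D_t(d)$ be the directional derivative of $J(\cdot,h_t)$ at $\xi_t$ in the direction $d$. Its slopes as a function of $d$ are at least $\partial J(\xi_t,h_t)$. Hence

$$D_t(d_t)\ge w_k\theta_{k,t}\,y_{k,t}+D_t(d_t-y_{k,t}).$$

The transmission $z_t'$ is feasible at the backlog $\xi_t+d_t-y_{k,t}\ge\xi_t'$. By concavity of $f_t$, for $0<\epsilon<1$,

$$J(\xi_t+\epsilon(d_t-y_{k,t}),h_t)\ge(1-\epsilon)f_t(z_t)+\epsilon f_t(z_t')+\alpha V(\xi_t-z_t+\epsilon d_{t+1},h_t).$$

Equality holds at $\epsilon=0$. We differentiate there, using (5) and dominated convergence, and obtain

$$D_t(d_t)\ge w_k\theta_{k,t}\,y_{k,t}+f_t(z_t')-f_t(z_t)+\alpha E_t[D_{t+1}(d_{t+1})].$$

Here $E_t$ conditions on the history up to and including the decision in slot $t$. We take the discounted expected sum. Since $D_0(d_0)=0$ and $E|D_t(d_t)|\le w_kE|d_t|=O(t)$, the lemma follows. ∎

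**Lemma 3.** For every policy, every $k$ and every $v>0$,

$$v\,\Theta_k(v)\ge\mathcal E\Big[\sum_{j\le k}\int_{I_{j,t}}\big(v-p_t(s)\,\mathbf 1\{s\ge z_t^{j,v}\}\big)\,ds\Big].\tag{15}$$

Proof: We drop the superscript $v$ and proceed in four steps.

*Step 1: a comparison within one slot.* Let $q^j=\xi^j-z^j$ be the post-decision backlog of queue $j$. We claim that

$$j<i\ \text{ and }\ q^j<q^i\quad\Longrightarrow\quad z^j\le z^i.\tag{16}$$

Suppose not, and let $\epsilon=\min(z^j-z^i,\,q^i-q^j)>0$. Since $z^j$ is the smallest maximizer,

$$v\epsilon>\lambda[c(z^j)-c(z^j-\epsilon)]+\alpha[V_j(q^j+\epsilon)-V_j(q^j)].$$

By convexity of $c$ and Lemma 1(i)–(ii), the right side is at least

$$\lambda[c(z^i+\epsilon)-c(z^i)]+\alpha[V_i(q^i)-V_i(q^i-\epsilon)].$$

Queue $i$ would then gain by sending $z^i+\epsilon$, which is a contradiction.

*Step 2: an exchange property.* Extend the cost to negative rates by the convex function $\tilde c_t(y)=\lambda c(h_t,\max(y,0))$. For an adapted real process $L$ with $L_{-1}=0$ and $E|L_t|=O(t)$, put

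$$\Theta(L)=(1-\alpha)\mathcal E[L_t],\qquad\mathcal C(L)=\mathcal E[\tilde c_t(L_t-L_{t-1})],\qquad F(L)=v\Theta(L)-\mathcal C(L).$$

If $L$ is the cumulative amount sent by a schedule, these are its throughput, cost and net utility. Let $Z_t^j=\sum_{\tau\le t}z_\tau^j$.

Suppose that $\mathcal C(L)<\infty$ and that $L_t$ never exceeds the supply $X_{j,0}+\sum_{\tau<t}A_{j,\tau}$. The running maximum of $L$, including $L_{-1}$, is then a feasible cumulative schedule for queue $j$. It has no smaller $\Theta$ and no larger $\mathcal C$ than $L$. Hence $F(L)\le F(Z^j)$.

The increments of $L\vee Z^j$ and $L\wedge Z^j$ lie between those of $L$ and $Z^j$ and have the same sum. Convexity gives

$$F(L\wedge Z^j)+F(L\vee Z^j)\ge F(L)+F(Z^j).$$

The process $L\vee Z^j$ also respects the supply, so $F(L\vee Z^j)\le F(Z^j)$. Using also $\Theta(L\wedge Z^j)\le\Theta(L)$, we conclude that

$$F(L\wedge Z^j)\ge F(L),\qquad\mathcal C(L\wedge Z^j)\le\mathcal C(L).\tag{17}$$

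*Step 3: chaining the exchanges.* Let $W_t^j=\sum_{\tau\le t}Y_{j,\tau}$, with $W^0=0$. Put $g^j=W^j-Z^j$ for $1\le j\le k$, and $g^{k+1}=0$. Define

$$\gamma^j=\max(g^j,\dots,g^{k+1}),\qquad L^j=W^j-\gamma^j=(W^j-\gamma^{j+1})\wedge Z^j,$$

where $\gamma^{k+1}=0$ and $L^j$ is defined for $1\le j\le k$. Write $\delta_t^j=\gamma_t^j-\gamma_{t-1}^j$.

An increment of a maximum is at least the smallest increment of its terms. Thus

$$Y_{j-1,t}-\delta_t^j\le Y_{j,t}-\delta_t^j\le\max(Y_{j,t},z_t^j,\dots,z_t^k),$$

so all the costs below are finite. The first inequality in (17) gives

$$v\Theta_k(v)\ge v\Theta(L^k)\ge F(W^k)+\mathcal C(L^k).\tag{18}$$

The second gives $\mathcal C(L^{j-1})\le\mathcal C(W^{j-1}-\gamma^j)$ for $2\le j\le k$. We also have $\mathcal C(W^0-\gamma^1)\ge0$. By telescoping,

$$\mathcal C(L^k)\ge\sum_{j\le k}\big[\mathcal C(W^j-\gamma^j)-\mathcal C(W^{j-1}-\gamma^j)\big]=\mathcal E\Big[\sum_{j\le k}H_{j,t}(\delta_t^j)\Big],\tag{19}$$

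where $H_{j,t}(\delta)=\tilde c_t(Y_{j,t}-\delta)-\tilde c_t(Y_{j-1,t}-\delta)$. This function is non-increasing in $\delta$.

*Step 4: a bound in each slot.* We show that

$$\sum_{j\le k}H_{j,t}(\delta_t^j)\ge\sum_{j\le k}\int_{I_{j,t}\cap[0,z_t^j)}p_t(s)\,ds.\tag{20}$$

For each $j\le k$, let $i(j)$ be the smallest $i\in\{j,\dots,k+1\}$ with $g_t^i=\gamma_t^j$. Then $\delta_t^j\le g_t^{i(j)}-g_{t-1}^{i(j)}$. We group the indices $j$ by the value of $i(j)$ and prove (20) for each group.

If $i(j)=k+1$, then $\delta_t^j\le0$. Hence $H_{j,t}(\delta_t^j)\ge H_{j,t}(0)=\int_{I_{j,t}}p_t$, which suffices.

A non-empty group with $i(j)=i\le k$ has the form $\{l+1,\dots,i\}$. In this group $\delta_t^j\le Y_{i,t}-z_t^i$, so

$$\sum_{j=l+1}^iH_{j,t}(\delta_t^j)\ge\tilde c_t(z_t^i)-\tilde c_t\big(z_t^i-(Y_{i,t}-Y_{l,t})\big).$$

The right side is the largest integral of $p_t$ over a subset of $[0,z_t^i)$ of measure at most $Y_{i,t}-Y_{l,t}$.

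For $l<j<i$, we have $g_t^j<g_t^i$. Also, $q_t^j=(X_{j,t}-Y_{j,t})+g_t^j$, and $X_{j,t}-Y_{j,t}$ is non-decreasing in $j$. Thus $q_t^j<q_t^i$, and (16) gives $z_t^j\le z_t^i$. The sets $I_{j,t}\cap[0,z_t^j)$ of the group are therefore disjoint subsets of $[0,z_t^i)$, with total measure at most $Y_{i,t}-Y_{l,t}$. This proves (20).

Finally, $F(W^k)=\mathcal E[\sum_{j\le k}\int_{I_{j,t}}(v-p_t(s))\,ds]$. Combining (18)–(20) gives (15). ∎

We now prove the theorem. By Lemma 1(v) and induction on $t$, we have $\xi_t^{j,v}\ge\xi_t^{j,w_j}$ for $v\le w_j$. If in addition $s\ge z_t^{j,v}$, then Lemma 1(i) and (iv) give

$$1-\frac{p_t(s)}v\le1-\frac{p_t(z_t^{j,v})}v\le\frac{\partial J_j^v(\xi_t^{j,v},h_t)}v\le\theta_{j,t}.\tag{21}$$

Let $s_t(v)=\inf\{s\ge0:p_t(s)\ge v\}$. The partial sums $\min(Y_{j,t},s_t(v))$ define a feasible policy, since it sends no more of any class than $\sigma$ does. We apply Lemma 3 to this policy, use (21), divide by $v$, and integrate as in (13). The result is

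$$S^\lambda\ge\mathcal E\Big[\sum_j\int_{I_{j,t}}\phi(w_j,p_t(s),\theta_{j,t})\,ds\Big],\tag{22}$$

where

$$\phi(w,p,\theta)=\int_0^w\mathbf 1\{v>p\}\Big(1-\frac pv\,\mathbf 1\Big\{1-\frac pv\le\theta\Big\}\Big)dv.$$

Lemma 2 and (13) give a second bound,

$$S^\lambda\ge\mathcal E\Big[\sum_j\int_{I_{j,t}}w_j\theta_{j,t}\,ds\Big].\tag{23}$$

We add $r$ times (22) to (23). In view of (14), it remains to check that

$$r\phi(w,p,\theta)+w\theta\ge rw-(1+r\ln r)p.\tag{24}$$

If $p=0$, then $\phi=w$ and (24) holds. If $p\ge w$, the right side is at most $p(r-1-r\ln r)\le0$.

If $0<p<w$, let $u=\min\{w/p,\ 1/(1-\theta)\}\ge1$. Then $\phi=w-p-p\ln u$ and $w\theta\ge w(1-1/u)\ge p(u-1)$. Hence

$$r\phi+w\theta\ge rw-p\,(1+r+r\ln u-u).$$

The function $r\ln u-u$ is largest at $u=r$, which gives (24). ∎

*Appendix E: Proof of Theorem 4*

We keep the notation of Appendix D. The identities (13) and (14) hold for every $B$.

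(i) By (1), sending $Y_{k,t}$ is feasible for cumulative queue $k$. Thus $R_k(w_k)\ge w_k\mathcal E[Y_{k,t}]-\lambda C^\sigma$. Since $R_k$ is convex and $R_k(0)=0$,

$$R_k(w_k)-R_k(w_{k+1})\ge\frac{\Delta_k}{w_k}R_k(w_k).$$

Summing over $k$ proves (i).

(ii) Sending $\min(Y_{k,t},s_t(v))$ is also feasible, because sending less never lowers the backlog. Hence

$$v\Theta_k(v)\ge R_k(v)\ge\mathcal E\Big[\int_0^{Y_{k,t}}(v-p_t(s))^+ds\Big].$$

We substitute this in (13). Statement (ii) then follows from (14) and

$$\int_0^w\Big(1-\frac pv\Big)^+dv\ge\int_{w/e}^w\Big(1-\frac pv\Big)dv=\Big(1-\frac1e\Big)w-p.\qquad∎$$

*Appendix F: Proof of Theorem 5*

Each bound in Theorems 3 and 4 has the form $S^\lambda\ge\beta U^\sigma-\kappa\lambda C^\sigma$. Let $\hat c=\kappa\bar c$, and let $U_\lambda$ and $C_\lambda$ be the utility and energy of $\mu_\lambda$. By Theorem 2,

$$U_\lambda\ge\beta U^*(\bar c)+\lambda(C_\lambda-\hat c).\tag{25}$$

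Fix $\epsilon>0$. If $C_\epsilon\le\hat c$, then $\mu_\epsilon$ is feasible and earns at least $\beta U^*(\bar c)-\epsilon\hat c$.

Otherwise, note that $\lambda C_\lambda\le U_\lambda$, which is bounded. Thus $C_\lambda\le\hat c$ for large $\lambda$. Bisection yields $\lambda_-<\lambda_+\le\lambda_-+\epsilon$ with $C_{\lambda_-}>\hat c\ge C_{\lambda_+}$. This step does not need $C_\lambda$ to be monotone.

Randomize between these two rules so that the expected energy is $\hat c$. Averaging (25) again gives utility at least $\beta U^*(\bar c)-\epsilon\hat c$. Let $\epsilon\to0$. ∎

*Appendix G: Proof of Theorem 6*

In the examples below, the channel state records the slot number until it reaches an absorbing state.

For (i) and (ii), scale the weights so that $w_1=1$. Put $P=w_N$ and $\alpha=1-P$. The instance is as follows.

- The energy is $Py$ in slot 0, $(y-1)^+$ in slot 1, and $y$ afterwards.
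- The initial backlog is one unit of class 1.
- After slot 0, one unit of a random class $K$ arrives, where $\Pr(K\le k)=\pi_k=(P/w_k-P)/(1-P)$.
- After slot 1, $M$ units of class 1 arrive. There are no other arrivals.

The policy that sends the initial unit in slot 0 and the random unit in slot 1 uses energy $P$. Hence

$$U^*(P)\ge1+\alpha\sum_k\Delta_k\pi_k=1+P(\Gamma-1).\tag{26}$$

Suppose that $\lambda\ge1$. After slot 0, only the free unit of service in slot 1 is profitable. Data retained by queue $(k,w_k)$ in slot 0 is therefore worth $\alpha w_k(1-\pi_k)=w_k-P$ per unit. Sending it earns $w_k-\lambda P$, so all requests in slot 0 are zero. The max rule sends the initial unit in slot 1 and nothing else. Its utility is $1-P$ and its energy is zero.

Suppose that $\lambda<1$. The max rule then sends all class-1 data in slot 2 and uses energy at least $\alpha^2M$. Under a budget $\hat c$, such multipliers can be drawn with probability at most $\hat c/(\alpha^2M)$. Every policy satisfies $U-C\le2$, so

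$$U^\mu(\hat c)\le\hat c+1-P+\frac{2\hat c}{\alpha^2M}.\tag{27}$$

If $\hat c=\kappa P$ with $\kappa<\Gamma$, then (27) is smaller than (26) for large $M$. This proves (ii).

For (i), take $P=1/r$, $w_k=P^{(k-1)/(N-1)}$ and $\hat c=P(1+r\ln r)/(1+r)$. Let $N,M\to\infty$. Then $\Gamma\to1+\ln r$, so the right side of (26) tends to $(r+\ln r)/r$. The right side of (27) tends to $(r+\ln r)/(1+r)$. This proves (i).

For (iii), take $\lambda=1$, weights $(1,P)$, initial backlogs $(M,M)$ with $M$ a large integer, and no arrivals. Put $T=M^2$ and $\alpha^T=1-1/M$. The energy is $\nu(2^y-1)$, where

- $\nu=P/\ln2$ before slot $T$;
- $\nu=2^{-M}/M$ in slot $T$ with probability $(1-P)/(1-1/M)^2$, which we call the good state;
- $\nu=1/\ln2$ in all other cases, so that no transmission is profitable.

Before slot $T$, the marginal energy is at least $P$, so queue $(2,P)$ requests nothing. Queue $(1,1)$ gains at most $1-P$ per unit by sending early. It gains at least $1-P$ per unit by waiting, since the marginal energy in the good state is at most $1/M$ for $y\le M$. It also requests nothing.

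In the good state, no request exceeds $M+\log_2(2M)$. The max rule therefore earns at most $(1-P)M(1+o(1))$.

Another policy sends $1/M$ of class 1 in each slot before $T$, and all of class 2 in the good state. It earns $(1-P)(1+P)M(1+o(1))$. Letting $M\to\infty$ and then $P\to1$ gives the ratio $1/2$, which matches (10). ∎

*Appendix H: Proof of Theorem 7*

We take $\lambda=1$ in both parts.

(i) Suppose that a request-based scheduler guarantees a fraction $\beta>1/2$. Choose $d\in(0,1/2)$ so small that $\eta=\beta(1-d)(2-d)-1>0$. Use the weights $(1,P)$ with $P=1-d$, and no arrivals.

First, start from the backlogs $(1,1)$. Let the energy be $Py$ for $T$ slots and zero afterwards, and let $\alpha^T=1-d$. All requests before slot $T$ are zero. The scheduler's backlogs $(x_{1,t},x_{2,t})$ for $t\le T$ therefore do not depend on $T$.

The scheduler earns at most $d+x_{1,T}+P=1+x_{1,T}$, whereas waiting earns $(1-d)(2-d)$. Thus $x_{1,T}\ge\eta$ for every $T$. It follows that $x_{2,t}=1$ for all $t$, and that $x_{1,t}-x_{1,t+1}\to0$.

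Next, start a new instance from $(m,1)$, where $m=x_{1,t}\in[\eta,1]$. Let $\alpha=d$, and let the energy be $Py$ in slot 0, $(y-m)^+$ in slot 1, and $y$ afterwards. Both requests in slot 0 are again zero. The scheduler sees the same input as before and sends $x_{1,t}-x_{1,t+1}$. It earns at most $dm+o(1)$ as $t\to\infty$.

Sending class 1 in slot 0 and $m$ units of class 2 in slot 1 earns $dm(2-d)$. Hence $\beta(2-d)\le1$, which contradicts $\eta>0$.

(ii) Take $B=1$, $\alpha=1/2$ and $w_k=2^{N+2}-2^k$. For $j=1,\dots,N$, one unit of class $j$ is offered to the buffer just before slot $j-1$. The energy in that slot is $(2^{N+2}-2^{j+1})y$. Afterwards it is $w_1y$.

Sending a unit of weight $w_k$ in slot $j-1$ has discounted net utility $4-2^{k+1-j}$. Sending every unit on arrival therefore earns $2N$.

For $j<k$, queue $(k,w_k)$ gains nothing by sending. For $j\ge k$, it expects no further arrivals, and its gain increases with $j$. Hence no request is positive before slot $N-1$. The max rule sends only one unit and earns less than 4. ∎

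## REFERENCES

[1] F. Fu and M. van der Schaar, "Structure-aware stochastic control for transmission scheduling," arXiv:1003.2471, 2010.

[2] R. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[3] N. Salodkar, A. Bhorkar, A. Karandikar, and V. S. Borkar, "An on-line learning algorithm for energy efficient delay constrained scheduling over a fading channel," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 4, 2008.

[4] N. Mastronarde and M. van der Schaar, "Fast reinforcement learning for energy-efficient wireless communications," arXiv:1009.5773, 2010.

[5] F. Fu and M. van der Schaar, "Structural solutions to dynamic scheduling for multimedia transmission in unknown wireless environments," arXiv:1008.4406, 2010.

[6] C.-P. Li and M. J. Neely, "Delay and power-optimal control in multi-class queueing systems," arXiv:1101.2478, 2011.

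[7] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," *ACM Trans. Algorithms*, vol. 9, no. 2, 2013.

[8] X. Wang and V.-A. Truong, "Multi-priority online scheduling with cancellations," *Operations Research*, vol. 66, no. 1, 2018.

[9] T. P. Hill and R. P. Kertz, "Stop rule inequalities for uniformly bounded sequences of random variables," *Trans. Amer. Math. Soc.*, vol. 278, 1983.

[10] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: beyond prophet inequalities," *Proc. ACM Conference on Economics and Computation*, 2021.

[11] A. J. Clark and H. Scarf, "Optimal policies for a multi-echelon inventory problem," *Management Science*, vol. 6, no. 4, 1960.

[12] K. H. Shang and J.-S. Song, "Newsvendor bounds and heuristic for optimal policies in serial supply chains," *Management Science*, vol. 49, no. 5, 2003.

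[13] D. M. Topkis, "Supermodularity and complementarity," Princeton University Press, 1998.

[14] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Mathematics of Operations Research*, vol. 42, no. 4, 2017.
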